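# Active Estimation of Macro-Averaged F-Measures: The Optimal Sampling Distribution Has a Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which test instances should be labeled when the $F_\alpha$-measure of a classifier, averaged over $K$ classes, has to be estimated from $n$ labels. Known optimal sampling distributions minimize an asymptotic variance with $K$ fixed. Even for equally frequent classes, bias can dominate the error of the associated estimator until $n$ is of order $K^2$. We solve the design problem down to budgets of order $K\ln K$, over all estimators and with exact leading constants. At these budgets the solution changes form. Among single-batch procedures that keep the parametric rate for every labeling distribution, the optimal one samples in proportion to a conditional standard deviation, but never below $\frac{(1-\alpha)\ln K}{16\alpha nP}$ times the test distribution. Here $P$ is the frequency of the rarest prediction. We also derive the exact trade-off between variance and worst-case error, and show that a second batch removes it.

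## 1 Introduction

A classifier that was trained elsewhere, or on outdated data, must be evaluated on newly labeled instances. Sawade, Landwehr, and Scheffer [16] asked how these instances should be drawn. Their Theorem 1 gives the distribution that minimizes the asymptotic variance of an importance-weighted estimate of a *generalized risk*, such as a binary $F$-measure. Marchant and Rubinstein [11] extended the result to smooth functions of finitely many risks, which include averages of $F$-measures over classes. Both results concern one estimator and a fixed number of classes. We remove both restrictions.

Let $p$ be a known distribution on an instance space $\mathcal X$, for example the uniform distribution on a pool. Each query of $x$ returns an independent label from an unknown conditional $\eta(y|x)$. We write $\langle g\rangle$ for the mean of $g(x,y)$ under $p(x)\eta(y|x)$. Given a loss or gain $\ell(x,y)\in[0,1]$ and weights $w_k(x,y)\ge0$ with $\sum_{k=1}^Kw_k\le1$, define

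$$W_k=\langle w_k\rangle,\qquad G_k=\frac{\langle w_k\ell\rangle}{W_k},\qquad G=\frac1K\sum_kG_k,\qquad \varphi=\frac1K\sum_k\frac{w_k(\ell-G_k)}{W_k}.\tag{1}$$

The target is $G$, and $\varphi$ is its influence function. For $K=1$ and after rescaling, these are the generalized risks of [16] with bounded loss and bounded nonnegative weight. The conditional ranges over $\mathcal P=\{\eta:\min_kW_k\ge\omega\}$ for a given $\omega>0$.

The *macro-averaged $F_\alpha$-measure* of a classifier $f$, for $\alpha\in(0,1)$, is the case

$$\ell=\mathbf 1\{y=f(x)\},\qquad w_k=\alpha\mathbf 1\{f(x)=k\}+(1-\alpha)\mathbf 1\{y=k\}.$$

The label set is finite and may contain labels besides $1,\dots,K$. The prediction frequencies $P_k=p(f=k)>0$ are known. We set $P=\min_kP_k$ and $\omega=\alpha P$, so that $\mathcal P$ contains *every* conditional.

The estimator of [16, 11] draws $n$ instances from a distribution $q$. It replaces both means in $G_k$ by sample means weighted with $v=dp/dq$, where we read $0/0$ as $0$. Its optimal distribution and variance are

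$$q^{\rm old}(dx)\propto\sqrt{\mathbb E[\varphi^2|x]}\;p(dx),\qquad V^{\rm old}=\Big(\int\sqrt{\mathbb E[\varphi^2|x]}\,dp\Big)^2.\tag{2}$$

Averaging over classes reduces the variance of this estimator, but it need not reduce the bias.

**Proposition 1.** *If $v$ is bounded by a constant and $n\omega\ge1$, this estimator has bias*

$$-\frac1{nK}\sum_k\frac{\langle vw_k^2(\ell-G_k)\rangle}{W_k^2}+O\big((n\omega)^{-3/2}\big).$$

*Proof.* Fix $k$ and let $\mu=nW_k$. With sums over the sample, put $X=\sum vw_k(\ell-G_k)/\mu$ and $Y=\sum vw_k/\mu-1$. The error $D\in[-1,1]$ for class $k$ satisfies $X=D(1+Y)$, so $D=X-XY+DY^2$. We have $\mathbb EX=0$ and $\mathbb E[XY]=n\langle vw_k^2(\ell-G_k)\rangle/\mu^2$. Moreover, $\mathbb EY^4=O(\mu^{-2})$, and $|D|\le|X|+|Y|$ gives $\mathbb ED^2=O(1/\mu)$. The Cauchy–Schwarz inequality bounds $\mathbb E[DY^2]$. □

For $\omega\asymp1/K$ the squared bias can thus be of order $K^2/n^2$; Section 3 gives an example. Equation 2 then describes the error only when $n\gg K^2$.

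We therefore optimize over all *procedures*. A procedure makes at most $n$ queries, possibly randomized and adaptive, and returns any estimate $\hat G$. A *batch procedure* chooses its queries before it sees a label, as in [16].

As in [16], a reference conditional $\eta_0$, such as the classifier's own probabilities, guides the design. An index $0$ marks quantities computed under $\eta_0$. Let $\kappa=K\omega\le1$ and let $n_e=\kappa n$ be the effective budget; for classes of comparable size, $n_e\asymp n$. Put $\varepsilon=n_e^{-1/3}$ and $\mathcal N=\{\eta:|d\eta/d\eta_0-1|\le\varepsilon\}$. We assume $\mathcal N\subset\mathcal P$, which is automatic for $F$-measures. The *local error* and the *worst-case error* are

$$\sup_{\eta\in\mathcal N}\mathbb E(\hat G-G)^2\qquad\text{and}\qquad\sup_{\eta\in\mathcal P}\mathbb E(\hat G-G)^2 .$$

The first measures accuracy when the reference is nearly right, and the second measures protection when it is wrong. We seek the smallest local error subject to a bound on the worst-case error.

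Limits refer to sequences of problems with $n_e\to\infty$, in which everything except $\alpha$ may vary. Constants $c,C>0$ may depend on $\alpha$ and on other quantities declared fixed.

## 2 Active Estimation through Constrained Variance Minimization

We first construct estimators whose error is governed by variance at much smaller budgets. Let $q=\rho p$ with $\rho\ge\gamma>0$. We call $\gamma$ the *floor*. Set $v=1/\rho$, $n'=n-n^{2/3}$, and $M=\gamma n'$.

We label a Poisson$(n')$ number of independent draws from $q$. If that number exceeds $n$, we return $0$ without querying. This adds at most $e^{-cn^{1/3}}=o(1/n_e)$ to the mean squared error, and we ignore it from now on. The centered mean

$$I(g)=\frac1{n'}\sum_iv(x_i)g(x_i,y_i)-\langle g\rangle$$

has expectation zero and variance $\langle vg^2\rangle/n'$.

Each labeled instance is then independently assigned to at most one class, and a term $H_k$ is computed from the instances assigned to $k$. There are two versions.

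**Plain terms**, for any generalized risk. Instance $i$ is assigned to $k$ with probability $\gamma v(x_i)w_k(x_i,y_i)$. The term $H_k$ is the mean of $\ell$ over the assigned instances, or $0$ if there are none. We set $\zeta=\varphi$.

**Laguerre terms**, for $F$-measures with $K\ge2$. An instance with $y_i=k$ is assigned to $k$ with probability $\gamma v(x_i)$. Let $N_k$ count the assigned instances, and let $T_k$ count those among them with $f(x_i)=k$. Write

$$a=\frac\alpha{1-\alpha},\qquad L=\ln K,\qquad A_k=aMP_k,\qquad \mathcal L_N(b)=\sum_{i=0}^N\binom Ni\frac{(-b)^i}{i!}.$$

With independent standard exponential variables $E_1,E_2$ and $b=E_1E_2/A_k$, define the deterministic sequence $\psi_k$ and the term $H_k$ by

$$\psi_k(N)=\frac{\mathbb E[\mathcal L_N(b)\mathbf 1\{b\le L\}]}{A_k},\qquad H_k=\frac{T_k\,\psi_k(N_k-1)}{1-\alpha},\tag{3}$$

where $H_k=0$ if $T_k=0$. Here we set $\zeta=\frac1K\sum_k\mathbf 1\{y=k\}(\ell-(1-\alpha)G_k)/W_k$. This differs from $\varphi$ by a function of $x$ only.

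In both versions we average out the assignment and subtract a control variate:

$$\tilde G=\mathbb E\Big[\frac1K\sum_kH_k\,\Big|\,\text{labeled sample}\Big],\qquad \hat G=\tilde G-I(\bar\zeta_0),\qquad\bar\zeta_0(x)=\mathbb E_0[\zeta_0|x].\tag{4}$$

The control variate is computable because $p$ is known. Define the remainder $r$ by

$$\hat G-G=I(\zeta-\bar\zeta_0)+r.\tag{5}$$

We call $\hat G$ *uniformly linear* if $\sup_{\mathcal P}\mathbb Er^2=o(1/n_e)$. In that case the variance $\langle v(\zeta-\bar\zeta_0)^2\rangle/n'$ governs the error under every conditional, however wrong the reference is.

For Laguerre terms, let $A=aMP$, $\beta=\sqrt{L/(16A)}$, and $z=2\sqrt{AL}=L/(2\beta)$. The following two bounds hold at finite sample sizes. All remaining proofs are in the appendix.

**Lemma 1** (Remainder of Estimator). *Let $\eta\in\mathcal P$.*

*(a) For plain terms with $M\omega\ge1$,* $\quad\mathbb Er^2\le e^{-2M\omega}+\dfrac5{K(M\omega)^2}$.

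*(b) For Laguerre terms with $A\ge1$ and $\beta<1$,* $\quad\mathbb Er^2\le C(1+z)^2K^{-1/\beta}+\dfrac C{(1-\beta)^8KA^2}$.

**Lemma 2** (Error at Small Budgets). *For Laguerre terms with $A\ge1$, every $\eta$, and every $j\ge2$,*

$$\big(\mathbb E|\tilde G-G|^j\big)^{1/j}\le C_j(1+z)^2\big(K^{-1/(2\beta)}+K^{-1/2}\big).$$

### 2.1 Optimal Sampling Distribution

Let $\sigma^2(x)=\operatorname{Var}_0[\varphi_0|x]$. At the reference, the linear term in Equation 5 has variance $\frac1{n'}\int\sigma^2/\rho\,dp$. For $\gamma\in[0,1)$ define

$$q_\gamma=\rho_\gamma\,p,\qquad\rho_\gamma(x)=\max\{\gamma,\ \sigma(x)/\mu\},\qquad V(\gamma)=\int\frac{\sigma^2}{\rho_\gamma}\,dp,\tag{6}$$

where $\mu>0$ normalizes $q_\gamma$. If $\sigma=0$ almost everywhere, we take $q_\gamma=p$.

Pointwise, $\rho_\gamma$ minimizes $\sigma^2/\rho+\mu^2\rho$ over $\rho\ge\gamma$. Hence $q_\gamma$ has the smallest variance among distributions with floor $\gamma$. At the reference we have $V(0)=(\int\sigma\,dp)^2\le V^{\rm old}$. The inequality is strict unless $\mathbb E_0[\varphi_0|x]=0$ almost everywhere.

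When the budget is large, the floor may vanish.

**Theorem 1** (Optimal Sampling for Averaged Generalized Risks). *Every procedure has local error at least $V(0)/n-o(1/n_e)$. If $n\omega/\ln(2K)\to\infty$, sample from $q_{\gamma_n}$ with $\gamma_n=(\ln(2K)/(n\omega))^{1/3}$ and use plain terms. Then $\hat G$ is uniformly linear and has local error $V(0)/n+o(1/n_e)$.*

For classes of comparable size, this covers all $n\gg K\ln(2K)$. Our main result concerns $F$-measures in the critical range $n\omega\asymp\ln K$.

**Critical regime.** We assume that $K\to\infty$ and

$$\lambda_n:=\frac{(1-\alpha)\ln K}{16\,\alpha\,nP}\longrightarrow\lambda\in(0,\infty).\tag{7}$$

We also assume that, for each $\delta>0$, the fraction of classes with $P_k\le(1+\delta)P$ stays bounded away from zero. Equal frequencies satisfy this, and so do Zipf laws with any fixed exponent.

For fixed $s\in(0,1]$, a procedure is *$s$-reliable* if its worst-case error is at most $K^{-s+o(1)}$. Since $n_e\asymp K\ln K$, every procedure with the parametric worst-case error $O(1/n_e)$ is 1-reliable.

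**Theorem 2** (Optimal Sampling for Macro-Averaged $F_\alpha$). *In the critical regime, suppose that $\gamma:=s^2\lambda<1$.*

*(a) Every $s$-reliable batch procedure makes on average at least $n(\gamma p(R)-o(1))$ queries in $R$, uniformly over measurable $R\subset\mathcal X$. Its local error is at least $V(\gamma)/n-o(1/n_e)$.*

*(b) There is an $s$-reliable batch procedure that samples from $q_\gamma$ and has local error $V(\gamma)/n+o(1/n_e)$.*

*(c) For $s=1$, sample from $q_{\gamma_n}$ with $\gamma_n=\lambda_n+L^{-1/10}$ and use Laguerre terms. Then $\hat G$ is uniformly linear, has worst-case error $O(1/n_e)$, and has local error $V(\lambda)/n+o(1/n_e)$.*

Thus $s\mapsto V(s^2\lambda)$ is the exact trade-off between protection and accuracy. In particular, a sampling distribution that stays below the floor by a constant amount of mass cannot be repaired by any estimator.

### 2.2 Adaptive Sampling

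A batch procedure pays for protection even when the reference is right. An adaptive procedure can test the reference first.

**Theorem 3** (Value of Adaptivity). *In the critical regime, no procedure is $s$-reliable if $s^2\lambda>1$. If $s^2\lambda<1$, there is an $s$-reliable procedure with two batches and local error $V(0)/n+o(1/n_e)$.*

By the lower bound in Theorem 1, further batches cannot improve on this local error. Substituting $\alpha=1/2$ and $P=1/K$ in Theorems 2 and 3 gives the following special case.

**Corollary 1** (Equally Frequent Predictions). *Let $\alpha=1/2$, $P_k=1/K$, and $n\sim cK\ln K$. If $c<1/16$, no procedure has worst-case error $O(1/n)$. If $c>1/16$, such procedures exist. The best batch procedure among them has local error $(V(\frac1{16c})+o(1))/n$, attained with floor $\frac1{16c}+o(1)$.*

### 2.3 Empirical Sampling Distribution

On a pool, all quantities in Equation 6 are finite sums under the reference. Given the sample, $H_k$ depends on independent coin flips. The expectation in Equation 4 is therefore obtained by convolving Bernoulli distributions.

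**Algorithm 1** Active Estimation of Macro-Averaged Measures

**Input:** pool, reference $\eta_0$, budget $n$.

1. Choose the floor $\gamma_n$ and the type of term by Theorem 1 or Theorem 2(c).
2. Compute $\sigma$, $\bar\zeta_0$, and $q_{\gamma_n}$.
3. Draw $\tilde n\sim\text{Poisson}(n')$. If $\tilde n>n$, return $0$.
4. Draw $\tilde n$ instances from $q_{\gamma_n}$ and obtain their labels.
5. Return $\hat G$ of Equation 4.

## 3 An Analytical Example

Let $\alpha=1/2$ and $P_k=1/K$. Under the reference, 90% of the instances of each predicted class are certainly classified correctly. The others are correct with probability $1/2$, and otherwise carry a uniformly chosen different class.

Then $W_k=1/K$, $G=0.95$, and $\varphi=\ell-G$. Equations 2 and 6 give

$$V^{\rm old}\approx0.0126,\qquad V(\gamma)=\frac{0.0025}{1-0.9\gamma}.$$

By Proposition 1, the estimator of [16, 11] has bias about $-0.097K/n$ under $q^{\rm old}$. For $n\sim K\ln K/8$ we have $\lambda=1/2$ and obtain the following limits.

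| Procedure | Limit of $n\times$ local error |
|---|---|
| Estimator and distribution of [16, 11] | $\infty$ (grows at least like $K/\ln K$) |
| Best 1-reliable batch procedure | $0.00455$ |
| Best $\frac12$-reliable batch procedure | $0.00282$ |
| Best 1-reliable adaptive procedure | $0.00250$ |

On the certain instances, $dq^{\rm old}/dp\approx0.445<\lambda$. By Theorem 2(a), no estimator makes $q^{\rm old}$ 1-reliable at this budget.

## 4 Related Work

The closest results are Theorem 1 of [16] and Proposition 1 of [11], which Equation 2 summarizes. Yilmaz et al. [20] derive designs for a macro $F_1$ score from a first-order expansion, also with a fixed number of classes.

Sampling in proportion to a conditional standard deviation goes back to Neyman [12]. Together with control variates, it underlies active statistical inference [21] and recent methods for model evaluation [18]. For fixed problems, efficiency bounds are known to extend to adaptive designs [2]. The value $V(0)$ is thus familiar for fixed $K$. Theorem 1 adds that a uniformly linear estimator attains it as soon as $n\omega\gg\ln(2K)$.

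Mixing with uniform sampling is used in [21] and refined in [10] to control the variance under a wrong reference. The floor in Theorem 2 has a different cause, since every positive constant floor already keeps the variance of the linear term at order $1/n_e$. Below the floor, the labels lack the information needed to remove the bias. We know of no earlier result that derives such a floor for all estimators or determines its value.

Several of our tools are borrowed. Averaging over accept–reject decisions is due to Casella and Robert [4]; see [3] for another way to reduce the bias of importance sampling. Logarithmic gains over plug-in estimators, and lower bounds from pairs of priors, come from the estimation of functionals on large alphabets [17, 8, 19]. Bessel and Laguerre functions appear in the analysis of smoothed species estimators [13]. Polyanskiy and Wu locate transitions to the parametric rate by complex analysis [14] and perturb Gamma priors by Laguerre functions [15]; Lemma 3 follows their approach. Optimization under a worst-case constraint goes back to [7], and our projection step resembles limited translation [5]. The test statistic in Theorem 3 is of the type used in [1].

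## 5 Conclusions

With many classes, the asymptotic variance alone does not determine the best sampling distribution. For a single batch, the optimum is a Neyman allocation truncated from below at $s^2\lambda$. Two batches remove the cost of this floor, but no amount of adaptivity lowers the leading constant in the budget that reliability requires.

The optimality statements are asymptotic, and in the critical regime our relative remainders decay only as powers of $1/\ln K$. We have run no experiments and make no claim about gains for moderate $K$. The boundary case $s^2\lambda=1$ and unbounded losses are not treated.

## Appendix

### Preliminaries

Let $\Phi=\frac1K\sum_kw_k/W_k$. On $\mathcal P$ we have $|\varphi|\le\Phi\le1/\kappa$, $|\zeta|\le C\Phi$, and $\langle\Phi\rangle=1$. Hence $\langle\Phi^2\rangle\le1/\kappa$, and

$$\kappa V(\gamma)\le1,\qquad\langle v(\zeta-\bar\zeta_0)^2\rangle\le C/(\gamma\kappa).\tag{8}$$

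On $\mathcal N$, both $W_k/W_{k,0}-1$ and $G_k-G_{k,0}$ are $O(\varepsilon)$. Therefore $|\varphi-\varphi_0|+|\zeta-\zeta_0|\le C\varepsilon\Phi_0$. For $q=q_\gamma$ and $\eta\in\mathcal N$, the triangle inequality gives

$$\kappa\langle v(\zeta-\bar\zeta_0)^2\rangle\le(1+\varepsilon)\big(\sqrt{\kappa V(\gamma)}+C\varepsilon/\sqrt\gamma\big)^2.\tag{9}$$

For $\gamma\le\gamma'<1$, the density $\gamma'+\frac{1-\gamma'}{1-\gamma}(\rho_\gamma-\gamma)$ has floor $\gamma'$ and is at least $\frac{1-\gamma'}{1-\gamma}\rho_\gamma$. Thus

$$V(\gamma)\le V(\gamma')\le\frac{1-\gamma}{1-\gamma'}V(\gamma).\tag{10}$$

Let $\Delta$ denote the forward difference in $N$. We need the classical bound

$$\big(\Delta^j\mathcal L_N(b)\big)^2\le b^je^b\frac{N!}{(N+j)!}\qquad(b\ge0,\ j\ge0).\tag{11}$$

To verify it, note that $\Delta^j\mathcal L_N(b)=(-b)^jX$ with $X=\sum_i\binom Ni(-b)^i/(i+j)!$. Equip entire functions with the norm $\|g\|^2=\pi^{-1}\int_{\mathbb C}|g(u)|^2e^{-|u|^2}$. The monomials $u^N$ are orthogonal and have squared norm $N!$. By a shift of variables, $e^{\sqrt b\,u-b/2}(u-\sqrt b)^N$ also has squared norm $N!$. Its coefficient of $u^{N+j}$ is $e^{-b/2}b^{j/2}X$. Hence $e^{-b}b^jX^2(N+j)!\le N!$, which implies Equation 11.

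### Proof of Lemma 1

By the marking theorem [9], the instances assigned to different classes form independent Poisson processes. We will write $H_k-G_k=\Lambda_k+r_k$, where $\frac1K\sum_k\Lambda_k$ has conditional mean $I(\zeta)$ given the sample. Jensen's inequality and independence then give

$$\mathbb Er^2\le\max_k(\mathbb Er_k)^2+\frac1K\max_k\operatorname{Var}r_k.\tag{12}$$

**(a)** The number $N$ of instances assigned to $k$ is Poisson with mean $\Theta=MW_k\ge1$. Given $N$, their losses are independent with mean $G_k$. Take $\Lambda_k=\sum(\ell_i-G_k)/\Theta$, summed over these instances. Then $\mathbb Er_k=-G_ke^{-\Theta}$, and

$$\mathbb Er_k^2\le e^{-\Theta}+\mathbb E\Big[\mathbf 1_{N\ge1}N\Big(\frac1N-\frac1\Theta\Big)^2\Big]\le e^{-\Theta}+\frac2{\Theta^2}\mathbb E\frac{(N-\Theta)^2}{N+1}\le e^{-\Theta}+\frac{2(\Theta+1)}{\Theta^3}\le\frac5{\Theta^2}.$$

Equation 12 gives the claim.

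**(b)** Fix $k$ and drop it from $T,N,\psi$. The counts $T$ and $N-T$ are independent Poisson variables. Call their means $\tau_1=\tau$ and $\tau_2=\Theta-\tau$. The case $\Theta=0$ is trivial. We have

$$\tau\le A_k/a,\qquad A_k+\Theta=\frac{MW_k}{1-\alpha},\qquad(1-\alpha)G_k=\frac\tau{A_k+\Theta}.$$

Define $\Lambda_k$ by

$$(1-\alpha)\Lambda_k=\frac{T-\tau}{A_k+\Theta}-\frac{\tau(N-\Theta)}{(A_k+\Theta)^2}.$$

This is the centered sum of $(1-\alpha)(\ell_i-(1-\alpha)G_k)/(MW_k)$ over the assigned instances, so the $\Lambda_k$ have the required conditional mean.

*Bias.* Since $\mathbb E\binom Ni=\Theta^i/i!$, the Poisson mean of $\mathcal L_N(b)$ at fixed $b$ is $\sum_i(-b\Theta)^i/i!^2=J_0(2\sqrt{b\Theta})$, where $J_0$ is the Bessel function. Averaging over $E_2$ gives $e^{-E_1\Theta/A_k}$. Averaging over $E_1$ then gives $A_k/(A_k+\Theta)$. Using $\mathbb E[T\psi(N-1)]=\tau\,\mathbb E\psi(N)$, we obtain

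$$(1-\alpha)\mathbb Er_k=\tau B(\Theta),\qquad B(\Theta)=-\frac1{A_k}\mathbb E\big[J_0(2\sqrt{b\Theta})\mathbf 1\{b>L\}\big].$$

Let $Z=E_1+E_2$. Then $b\le Z^2/(4A_k)$, so $\Pr(b>L)\le\Pr(Z>z)=(1+z)e^{-z}=:Q$. We have $|J_0|\le1$, $|J_0'|\le1$, and $\mathbb Eb=1/A_k$. With the Cauchy–Schwarz inequality for the second bound, this yields

$$|B|\le Q/A_k,\qquad\Theta B'^2\le Q/A_k^3,\qquad|\mathbb Er_k|\le Q/\alpha.\tag{13}$$

*Differences of $\psi$.* On $\{b\le L\}$ we have $b/2\le\sqrt{bL}/2\le\beta Z$. Also $\mathbb E[Z^je^{\beta Z}]=(j+1)!\,(1-\beta)^{-j-2}$. Equation 11 therefore implies

$$\big(\Delta^j\psi(N)\big)^2\le\frac C{(1-\beta)^8A_k^{2+j}}\cdot\frac{N!}{(N+j)!}\qquad(j=1,2).\tag{14}$$

*Variance.* Let $\Delta_1,\Delta_2$ be the forward differences in the two independent counts. The Poisson Poincaré inequality [9] states that $\operatorname{Var}g\le\sum_i\tau_i\mathbb E(\Delta_ig)^2$. Apply it to $g=(1-\alpha)r_k$, and then to each $\Delta_ig$:

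$$\operatorname{Var}g\le\sum_i\tau_i(\mathbb E\Delta_ig)^2+\sum_{i,j}\tau_i\tau_j\,\mathbb E(\Delta_i\Delta_jg)^2.\tag{15}$$

We have $\mathbb E\Delta_iH_k=\partial_{\tau_i}\mathbb EH_k$ and $\Delta_i\Lambda_k=\partial_{\tau_i}G_k$. Hence $\mathbb E\Delta_ig=\partial_{\tau_i}(\tau B(\Theta))$. By Equation 13, the first sum in Equation 15 is at most $2\tau B^2+2\tau^2\Theta B'^2\le CQ/A_k$.

For the second sum, direct calculation gives

$$\Delta_i\Delta_jg=(\mathbf 1_{i=1}+\mathbf 1_{j=1})\Delta\psi(N)+T\Delta^2\psi(N-1).$$

The sum is thus at most

$$16\tau\Theta\,\mathbb E(\Delta\psi(N))^2+2\Theta^2\,\mathbb E\big[T^2(\Delta^2\psi(N-1))^2\big].$$

For $h\ge0$ we have $\mathbb E[T^2h(N-1)]=\tau\mathbb Eh(N)+\tau^2\mathbb Eh(N+1)$. Also $\mathbb E[N!/(N+j)!]\le\Theta^{-j}$. By Equation 14, the second sum is at most

$$\frac C{(1-\beta)^8}\Big(\frac\tau{A_k^3}+\frac{\tau+\tau^2}{A_k^4}\Big)\le\frac C{(1-\beta)^8A^2}.$$

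The claim follows from Equation 12, since $Q/(KA)\le Q^2+1/(KA^2)$ and $Q^2=(1+z)^2K^{-1/\beta}$. □

### Proof of Lemma 2

Equation 13 holds for every $\beta$ and bounds the bias by $Q/\alpha$. On $\{b\le L\}$ we have

$$b/2\le\beta\min(Z,z)\le(L/2-z)_++\min(Z,z).$$

Moreover, $\mathbb Ee^{\min(Z,z)}=1+z+z^2/2$. Equation 11 with $j=0$ therefore gives

$$|H_k|\le C\,\frac{T_k}{A_k}\,(1+z)^2e^{(L/2-z)_+}.$$

Each moment of $T_k/A_k$ is bounded, because $A_k\ge1$ and $\mathbb ET_k\le A_k/a$. By the Marcinkiewicz–Zygmund inequality, the centered average of the independent $H_k$ has $L^j$-norm at most $C_jK^{-1/2}(1+z)^2e^{(L/2-z)_+}$. Finally, $K^{-1/2}e^{(L/2-z)_+}=\max(K^{-1/2},K^{-1/(2\beta)})$, and conditioning on the sample does not increase the norm. □

### Two Lower Bounds

Both lemmas hold for adaptive procedures.

**Lemma 3** (Undersampled Region). *In the critical regime, fix $c_0>0$ and $s_0\in(0,1)$. Let sets $R\subset\mathcal X$ and integers $m$ satisfy $p(R)\ge c_0$ and $16aPm/(p(R)L)\to s_0^2$. Suppose that under every $\eta$ a procedure makes at most $m$ queries in $R$ with probability at least $c_0$. Then its worst-case error is at least $K^{-s_0-o(1)}$.*

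*Proof.* In this proof let $A=aPm/p(R)$, so that $A\sim s_0^2L/16$ and $A/m\le C/K$. Fix a small $\delta>0$. Constants written $C$ do not depend on $\delta$.

*Two priors.* Let $J=\lceil(1+\delta)(A+2)L/2\rceil$ and $D(\xi)=\mathcal L_J(2\xi)e^{-2\xi}$ for $\xi\ge0$. Equation 11 gives $|D(\xi)|\le e^{-\xi}$. Termwise integration gives

$$F(t):=\int_0^\infty e^{-t\xi}D(\xi)\,d\xi=\frac{t^J}{(t+2)^{J+1}}\qquad(\operatorname{Re}t>-2).$$

As $F(0)=F'(0)=0$, the functions $\pi_\pm=e^{-\xi}\pm D$ are probability densities with mean $1$ and bounded variance.

*The Poisson mixtures are close.* The mixture of Poisson$(A\xi)$ over $\pi_\pm$ has probabilities $g_j\pm d_j$, where $g_j=A^j/(1+A)^{j+1}$ and $\sum_jd_ju^j=F(A(1-u))$ for $|u|<1+2/A$.

On the circle $|u|^2=1+1/A$, the point $t=A(1-u)$ lies in the disc with diameter $[-\frac12,2A+\frac12]$. There $|t+2|\ge1$. The map $t\mapsto t/(t+2)$ sends this disc to a disc symmetric about the real axis, so its modulus is largest at an endpoint of the diameter. That modulus is at most $(A+1)/(A+2)$. Parseval's identity on the circle gives

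$$\sum_j\frac{d_j^2}{g_j}\le(1+A)e^{-2J/(A+2)}\le(1+A)K^{-1-\delta}.$$

The squared Hellinger distance between the mixtures is at most twice this sum. Hence products of at most $K$ copies are at total variation distance $o(1)$.

*The conditionals.* Choose a set $S\subset\{1,\dots,K-1\}$ of $\lfloor c_1K\rfloor$ classes with $P_k\le(1+\delta)P$. Take the constant $c_1>0$ small enough that $S$ exists and $|S|A\le m$. Draw $\xi_k$, $k\in S$, independently from $\pi_+$, or independently from $\pi_-$. Put

$$m'=(1+\delta)m,\qquad\theta_k=A\xi_k\ \ (k\in S),\qquad\theta_K=m'-|S|A,\qquad\Sigma=\theta_K+\sum_{k\in S}\theta_k.$$

Under both priors, $\Sigma/m'=1+O_P(K^{-1/2})$.

Labels are generated as follows. With probability $\delta$, the label is $f(x)$. Otherwise it is $K$ for $x\notin R$, and it is $k\in S\cup\{K\}$ with probability $\theta_k/\Sigma$ for $x\in R$.

*The targets are far apart.* For $k\in S$, the true-positive mass is $\delta P_k$ plus at most $P_k\theta_k/\Sigma$. These additional masses change $G$ by at most $1/(\alpha K)$ in total. Substituting $p(R)A=aPm$ into $W_k$ gives

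$$\frac{\delta P_k}{W_k}=\frac{g_*}{1+(\xi_k/\chi_k)(m'/\Sigma)},\qquad g_*=\frac\delta{\alpha+(1-\alpha)\delta},\qquad\chi_k=\frac{(1+\delta)(1+\delta/a)P_k}{(1-\delta)P}.$$

Here $\chi_k\in[1,1+C\delta]$. Replacing $m'/\Sigma$ by $1$ changes the ratio by at most $|\ln(m'/\Sigma)|$. Class $K$ contributes at most $1/K$ to $G$, and all other classes have $G_k=g_*$.

By Chebyshev's inequality, $G=G_\pm+O_P(K^{-1/2})$ under the two priors, for constants $G_\pm$ with

$$\Gamma:=G_+-G_-=\frac{2g_*}K\sum_{k\in S}\int_0^\infty\frac{D(\xi)\,d\xi}{1+\xi/\chi_k}=\frac{2g_*}K\sum_{k\in S}\chi_k\int_0^\infty e^{-\chi_kt}F(t)\,dt.$$

For $t>0$ we have $F(t)\ge e^{-2J/t}/(t+2)$. Restricting the integral to $[\sqrt{2J},\sqrt{2J}+1]$ gives

$$\Gamma\ge c_\delta J^{-1/2}e^{-(2+C\delta)\sqrt{2J}}\ge K^{-s_0/2-C\delta-o(1)}.$$

For small $\delta$ we therefore have $\Gamma\sqrt K\to\infty$.

*Simulation of the procedure.* Given $\xi$, take independent Poisson$(\theta_k)$ counts of the labels $k\in S\cup\{K\}$, and list these labels in random order. Given $\xi$ and the length, the entries are independent with probabilities $\theta_k/\Sigma$. The length is at least $m$ with probability $1-o(1)$. By the bound on the mixtures, the laws of the list under the two priors are $o(1)$ apart in total variation.

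From the list and independent coins, we can answer all queries before the $(m+1)$st query in $R$ without knowing $\xi$. Let $\mathcal E$ be the event that this query is never made, and let $G_*=(G_++G_-)/2$. Then

$$\Pr\nolimits_+(\mathcal E,\ \hat G\le G_*)+\Pr\nolimits_-(\mathcal E,\ \hat G>G_*)\ge\Pr\nolimits_+(\mathcal E)-o(1)\ge c_0-o(1).$$

Under one of the priors, $|\hat G-G|\ge\Gamma/4$ therefore has probability at least $c_0/2-o(1)$. The worst-case error is thus at least $K^{-s_0-C\delta-o(1)}$, and $\delta$ was arbitrary. □

**Lemma 4** (Information Bound). *Fix $\gamma\in(0,1)$ and $d\ge0$. Suppose that for all $\eta\in\mathcal N$ and all measurable $R$, the expected number of queries in $R$ is at least $n(\gamma p(R)-d)$. Then $n_e$ times the local error is at least $\kappa V(\gamma)-d/(1-\gamma)^2-o(1)$.*

*Proof.* Write $V=V(\gamma)$ and $d'=d/(1-\gamma)^2$. We may assume $V>0$. Let

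$$h=\kappa\,\frac{\varphi_0-\mathbb E_0[\varphi_0|x]}{\rho_\gamma},\qquad\eta_t=(1+th)\eta_0,\qquad|t|\le\gamma\varepsilon/2.$$

Since $|h|\le2/\gamma$, these conditionals lie in $\mathcal N$. Differentiating Equation 1 gives $dG/dt=\langle\varphi_th\rangle_0=\kappa V+O(\varepsilon)$.

A query at $x$ has Fisher information at most $\kappa^2\iota(x)/(1-\varepsilon)$, where $\iota=\sigma^2/\rho_\gamma^2$. We have $\iota\le\mu^2$, with equality wherever $\rho_\gamma>\gamma$. Hence

$$\gamma\int(\mu^2-\iota)\,dp=\int(\mu^2-\iota)\rho_\gamma\,dp=\mu^2-V.$$

Let $n\bar q(R)$ be the expected number of queries in $R$ under $\eta_t$. Applying the hypothesis to the level sets of $\mu^2-\iota$ gives $\int(\mu^2-\iota)\,d\bar q\ge\mu^2-V-\mu^2d$. Since $\bar q(\mathcal X)\le1$, it follows that $\int\iota\,d\bar q\le V+\mu^2d$. Also, $1\le\gamma+\int\sigma\,dp/\mu$ implies $\mu^2\le V/(1-\gamma)^2$.

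The scores of successive labels are martingale differences. The total Fisher information is therefore $\mathcal I(t)\le n_e\kappa V(1+d')/(1-\varepsilon)$.

The van Trees inequality [6] bounds the Bayes risk from below by $(\int G'\pi)^2/(\int\mathcal I\pi+\int\pi'^2/\pi)$, for a smooth prior density $\pi$ that vanishes at the endpoints. The squared-cosine prior on our interval has $\int\pi'^2/\pi=O(\varepsilon^{-2})=o(n_e)$. Thus $n_e$ times the local error is at least

$$\frac{(\kappa V-o(1))_+^2}{\kappa V(1+d')+o(1)}\ge\frac{\kappa V}{1+d'}-o(1)\ge\kappa V-d'-o(1),$$

where we used $\kappa V\le1$. □

### Proof of Theorem 1

Every procedure satisfies the hypothesis of Lemma 4 with $d=\gamma$. Since $V(\gamma)\ge V(0)$ and $\gamma>0$ is arbitrary, the lower bound follows.

For the upper bound, let $\nu=n\omega$, so that $n_e=K\nu$ and $M\omega\sim\nu^{2/3}(\ln2K)^{1/3}$. Then $M\omega/\ln(2K)\to\infty$ and $M\omega\ge c\nu^{2/3}$. Lemma 1(a) gives $n_e\mathbb Er^2\to0$ uniformly on $\mathcal P$. Since $\gamma_n\to0$ and $\varepsilon^2/\gamma_n\to0$, Equations 5 and 8–10 give the stated local error. □

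### Proof of Theorem 2

**(a)** Suppose that, for some $\delta>0$ and along a subsequence, a set $R$ receives on average at most $n(\gamma p(R)-\delta)$ queries. Then $\delta\le\gamma$, $p(R)\ge\delta$, and the average is at most $(\gamma-\delta)np(R)$.

Let $m=\lceil(\gamma-\delta/2)np(R)\rceil$. By Markov's inequality, at most $m$ queries fall in $R$ with probability at least $\delta/2$. This holds under every $\eta$, because the queries do not depend on labels. Lemma 3 applies with $s_0^2=(\gamma-\delta/2)/\lambda<s^2$, which contradicts $s$-reliability.

This proves the first claim. Lemma 4 now applies with every fixed $d>0$ and gives the second.

**(b)** Sample from $q_\gamma$ and compute $\tilde G$ with Laguerre terms. Here $\beta\to1/s$. By Lemma 2, every fixed moment norm of $\tilde G-G$ is at most $K^{-s/2+o(1)}$, uniformly in $\eta$. Markov's inequality with high moments yields a deterministic radius $\varrho_n=K^{-s/2+o(1)}$ with $\sup_\eta\Pr(|\tilde G-G|>\varrho_n)\le K^{-2}$.

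From the same sample, compute

$$\hat G^{\rm lin}=G(\eta_0)+\frac1{n'}\sum_iv(x_i)\big(\varphi_0(x_i,y_i)-\mathbb E_0[\varphi_0|x_i]\big).$$

Its mean is $G(\eta_0)+\langle\varphi_0\rangle$. With $u_k=W_k/W_{k,0}-1$, Equation 1 gives

$$\mathbb E\hat G^{\rm lin}-G=\frac1K\sum_ku_k(G_k-G_{k,0}).\tag{16}$$

On $\mathcal N$, the squared bias is $O(\varepsilon^4)=o(1/n_e)$, and the variance is at most $(1+\varepsilon)V(\gamma)/n'$.

Project $\hat G^{\rm lin}$ onto $[\tilde G-\varrho_n,\tilde G+\varrho_n]$, and then onto $[0,1]$. The result is within $|\tilde G-G|+\varrho_n$ of $G$, so the procedure is $s$-reliable. Except with probability $K^{-2}=o(1/n_e)$, both intervals contain $G$, and the projections do not increase the error. This gives the stated local error.

**(c)** Here $\beta^2=(n/n')\lambda_n/\gamma_n$ and $n\ge cKL$. Thus $1-\beta\ge cL^{-1/10}$ for large $n$. We also have $A\asymp L$, $z\asymp L$, and $n_e\asymp KL$. Lemma 1(b) gives, uniformly in $\eta$,

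$$n_e\mathbb Er^2\le CL^3e^{-cL^{9/10}}+CL^{-1/5}\to0.$$

Equations 5 and 8 bound the worst-case error. Equations 9 and 10 give the local error. □

### Proof of Theorem 3

If $s^2\lambda>1$, apply Lemma 3 with $R=\mathcal X$, $m=n$, and $s_0^2=1/\lambda<s^2$. Now let $s^2\lambda<1$.

*Distance from the reference.* Let $j$ index the $2K$ events $\{y=k\}$ and $\{y=k=f(x)\}$. Let $\pi_j$ be the probability of event $j$, and let $B_j=W_{k,0}$ for its class $k$. Put

$$d_j=\frac{\pi_j-\pi_{j,0}}{B_j},\qquad S=\sum_jd_j^2.$$

The two values of $d_j$ for class $k$ are $u_k/(1-\alpha)$ and $G_k-G_{k,0}+G_ku_k$. By Equation 16, the bias of $\hat G^{\rm lin}$ is at most $CS/K$ in absolute value. Also $\langle\varphi_0^2\rangle\le\langle\Phi_0\rangle/\kappa\le(1+\sqrt{S/K})/\kappa$.

Let $S_*=\sqrt KL^3$. Whenever $S\le3S_*$, these bounds show that $\hat G^{\rm lin}$ with floor $1/L$ has mean squared error at most $K^{-1+o(1)}$. On $\mathcal N$ we have $S\le CK\varepsilon^2\le S_*$ for large $n$.

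*First batch.* Draw a Poisson sample of mean size $m=n/L^3$ from $p$, and let $X_j$ count event $j$. The statistic

$$\hat S=\sum_j\frac{(X_j-m\pi_{j,0})^2-X_j}{(mB_j)^2}$$

is unbiased for $S$. For $X\sim\text{Poisson}(\theta)$, the variance of $(X-\theta_0)^2-X$ is $2\theta^2+4\theta(\theta-\theta_0)^2$. We have $mB_j\ge c/L^2$ and $\pi_j\le CB_j(1+|d_j|)$, and counts of different classes are independent. Hence

$$\operatorname{Var}\hat S\le CL^4\sum_j(1+|d_j|^3)\le CL^4(K+S^{3/2}).$$

Accept if $\hat S\le2S_*$. By Chebyshev's inequality and for large $n$, this test accepts with probability at least $3/4$ when $S\le S_*$, and rejects with probability at least $3/4$ when $S\ge3S_*$. A majority vote over $\lceil L^2\rceil$ independent copies errs with probability at most $e^{-L^2/8}$, by Hoeffding's inequality.

All copies form one batch. It exceeds $2n/L$ labels with probability at most $e^{-cn/L}$, in which case we return $0$ without querying.

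*Second batch.* Use the remaining budget $n-\lceil2n/L\rceil\sim n$. After acceptance, sample from $q_{1/L}$ and return $\hat G^{\rm lin}$. After rejection, sample from $q_{s^2\lambda}$ and return $\tilde G$ with Laguerre terms. In both cases, project the result onto $[0,1]$.

After rejection, the mean squared error is at most $K^{-s+o(1)}$ by Lemma 2. After acceptance, it is at most $K^{-1+o(1)}$ if $S\le3S_*$. If $S>3S_*$, acceptance has probability at most $e^{-L^2/8}$. The procedure is therefore $s$-reliable.

On $\mathcal N$, rejection has probability $o(1/n_e)$. The local error is thus at most $V(1/L)/n+o(1/n_e)$, which equals $V(0)/n+o(1/n_e)$ by Equations 8 and 10. □
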